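# Undecidability of Exact Timeout Synthesis with Two Timeouts under Partial Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timeout synthesis algorithms for fixed-delay continuous-time Markov chains approximate the least expected cost of reaching a goal. We ask whether one can decide if some setting of the timeouts is better than having no timeouts at all. Under partial observation and without upper bounds on the delays, this is undecidable already for two timeouts. It remains so when the cost is elapsed time, each timeout is set at most once, and the number of states is bounded by a constant. With a larger constant number of timeouts, it is undecidable even if all delays but one are confined to $[1,3]$. The case of a single timeout is equivalent to the open nonnegativity problem for continuous linear dynamical systems. The proofs use Pisot and Salem numbers to store many Diophantine unknowns in one or two real numbers. They also show that the continuous Skolem problem with two time variables is undecidable for commuting rational matrices.

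## 1 Introduction

A fixed-delay continuous-time Markov chain (fdCTMC) is a finite Markov chain with a timer. Random events arrive after exponentially distributed times, and the timer triggers a transition of its own when a prescribed delay has elapsed. Retransmissions and watchdogs are typical uses.

Brázdil, Korenčiak, Krčál, Novotný and Řehák [6] treat the delays as parameters and minimize the expected cost $E(\mathbf d)$ of reaching a goal. An implementation usually cannot distinguish all states of its model, so they also study *partial observation*, where equivalent states must use the same delay. We call each equivalence class a *timeout*. For any $\varepsilon>0$, they compute $\varepsilon$-optimal delays under full observation, and also under partial observation when the delays lie in a compact interval.

Before tuning the timeouts, a designer may want to know whether they are worth having. Approximation does not always tell.

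**Example 1.** A job has two consecutive phases, each of rate 1, so it takes expected time 2. Add a timeout that restarts the job after $d$ time units. The expected time becomes
$$E(d)=2+\frac{d}{e^d-1-d}.$$
The timeout never helps, and $\inf_d E(d)=2$. An $\varepsilon$-approximation of the infimum can bound the possible gain, but it cannot show that the gain is zero. The tie is natural, since a very long timeout behaves almost like none.

Let $E(\infty)$ be the expected cost when all fixed-delay transitions are deleted. It is rational or infinite, and it is obtained by solving linear equations.

**Problem 1 (Usefulness).** Given a system and a set $D$ of admissible delays, is there $\mathbf d\in D$ with $E(\mathbf d)<E(\infty)$?

Replacing $E(\infty)$ by a given rational number yields the *exact threshold problem*. This is the threshold problem of [6] without its error margin.

**Our contribution.** All input numbers are rational. Our lower bounds hold for *simple* instances, in which the cost is elapsed time and each timeout is set at most once per run.

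1. **Two timeouts.** Under partial observation, usefulness is undecidable for $D=\mathbb R_{>0}^2$, even with a bounded number of states (Theorem 1). In the same setting, one cannot decide whether given delays are optimal, or whether optimal delays exist (Corollary 1).
2. **One unbounded timeout.** For some constant $k$, usefulness under partial observation is undecidable for $D=[1,\infty)\times[1,3]^{k-1}$ (Theorem 2).
3. **Linear dynamical systems.** Given commuting rational matrices $A_1,A_2$ and rational vectors $u,v$, it is undecidable whether $u\,e^{sA_1+tA_2}v=0$ for some $s,t\ge0$ (Corollary 2).

Two routine reductions delimit these results (Theorem 3). With a single timeout, usefulness is equivalent to the complement of the continuous nonnegativity problem. If every delay lies in a compact interval, usefulness reduces to the theory of the reals with restricted exponential and trigonometric functions.

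**Related work.** Subsequent synthesis algorithms [11, 3] use policy iteration and also treat mean payoff, but they remain approximate. Analytic conditions under which restarting a single task pays off are classical [15]. We know of no earlier study of the decidability of usefulness, or of exact thresholds, for fdCTMCs.

The continuous Skolem and nonnegativity problems ask whether $u\,e^{tA}v$ has a zero, or stays nonnegative, for $t\ge 0$. Their decidability is open [5, 8]. Majumdar, Salamati and Soudjani [13] relate the bounded Skolem problem to continuous-time Markov decision processes. Ouaknine, Pouly, Sousa-Pinto and Worrell [17] prove that membership and hyperplane reachability are undecidable for matrix-exponential semigroups. Their construction uses many noncommuting generators, and they show that membership is decidable for commuting ones. Corollary 2 needs only two commuting matrices.

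The closest proof technique is that of Richardson [19], who uses sines to force real variables near integers. It needs either one real variable per Diophantine unknown, or nested sines [19, 12], which a Markov chain does not provide. The classical bound is nine unknowns [10], and to our knowledge undecidability is not known for two. We keep Richardson's penalty terms, but encode any number of unknowns in two real variables, using sines of linear forms only. Nested integer parts give undecidability in one variable [1], and they have been combined with Pisot and Salem numbers in [7].

We also use several known devices:

- splitting states by sign to simulate a linear system [2];
- rounding by trigonometric functions, as in [9];
- the near-integrality of multiples of powers of Pisot numbers [20];
- recognizing integers among rationals by exponentiation [18].

A recent preprint [16] announces that Hilbert's tenth problem over $\mathbb Q$ is undecidable. Our proofs do not depend on it.

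Section 2 fixes notation. Sections 3 and 4 prove the two undecidability theorems, and Section 5 treats a single timeout and bounded delays. Proofs of the technical lemmas are in the appendix.

## 2 Preliminaries

**Definition 1 ([6]).** An *fdCTMC structure* is a tuple $C=(S,\lambda,\mathrm P,S_{\rm fd},\mathrm F,s_{in})$. Here $S$ is a finite set of states, $\lambda>0$ is a rate, $S_{\rm fd}\subseteq S$, and $s_{in}$ is the initial state. The stochastic matrices $\mathrm P$ and $\mathrm F$ are indexed by $S\times S$ and $S_{\rm fd}\times S$. A *delay function* is a map $\mathbf d:S_{\rm fd}\to\mathbb R_{>0}$.

*Exp-delay transitions* occur at rate $\lambda$ and follow $\mathrm P$. The timer is set to $\mathbf d(s)$ when a state $s\in S_{\rm fd}$ is entered initially, from outside $S_{\rm fd}$, or by a fixed-delay transition. It keeps running along exp-delay transitions within $S_{\rm fd}$, and it is off outside $S_{\rm fd}$. When it expires, a *fixed-delay transition* is taken according to $\mathrm F$.

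**Costs and observations.** A cost structure consists of a goal set $G$, a positive cost rate for each state, and nonnegative impulse costs on transitions. We write $E(\mathbf d)$ for the expected cost accumulated until a transition first enters $G$. A run that misses $G$ has infinite cost.

An *instance with $k$ timeouts* also specifies an equivalence on $S_{\rm fd}$ with $k$ classes. Delay functions must be constant on classes, so we identify them with vectors $\mathbf d\in\mathbb R_{>0}^k$. We put $|\mathbf d|=d_1+\dots+d_k$. The instance is *simple* if all cost rates are 1, all impulse costs are 0, and no run sets the timer twice in the same class.

**Exponential polynomials.** Let $K\subset\mathbb R$ be a number field. An *exponential polynomial over $K$* is a function
$$f(\mathbf d)=u\,\exp(d_1A_1+\dots+d_kA_k)\,v,$$
given by a row $u$, a column $v$ and pairwise commuting $n\times n$ matrices $A_j$, all over $K$. We call $n$ its *dimension*.

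The class contains the constants in $K$. It also contains $\ell$, $e^\ell$, $\cos\ell$ and $\sin\ell$ for every linear form $\ell$ over $K$, each in dimension at most 2. It is effectively closed under sums, by direct sums of matrices, and under products, by the matrices $A_j\otimes I+I\otimes A'_j$. The resulting dimension depends only on the shape of the expression and not on its constants.

**Hilbert's tenth problem.** By the Davis–Putnam–Robinson–Matiyasevich theorem [14], there are constants $m\ge2$ and $\kappa\ge1$ for which the following problem is r.e.-complete: does a given $p\in\mathbb Z[x_1,\dots,x_m]$ of degree at most $\kappa$ have an integer zero?

After replacing each variable by a difference of two, we may assume that *if $p$ has an integer zero, then it has a zero in positive integers*. We fix such $m$ and $\kappa$, and write
$$p^*(x_0,x_1,\dots,x_m)=x_0^\kappa\,p(x_1/x_0,\dots,x_m/x_0).$$

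**Coordinates in an order.** Let $\mathcal O$ be an order in $K\subset\mathbb R$ with $\mathbb Z$-basis $\omega_1,\dots,\omega_r$. For $\xi\in\mathcal O$, let $[\xi]\in\mathbb Z^r$ be its coordinate vector. Put $\langle\xi\rangle=\max_{\sigma\ne\mathrm{id}}|\sigma(\xi)|$, where $\sigma$ ranges over the embeddings $K\to\mathbb C$.

Let $\theta_1,\dots,\theta_r\in K$ be the dual basis for the trace form. Then $[\xi]_j=\sum_\sigma\sigma(\theta_j)\sigma(\xi)$. Hence, for a constant $c_{\mathcal O}$,
$$\bigl|\theta_j\xi-[\xi]_j\bigr|\le c_{\mathcal O}\langle\xi\rangle. \tag{1}$$

Let $W_j$ be the integer matrix of multiplication by $\omega_j$, and let $W(y)=\sum_jy_jW_j$. Define
$$\Delta(y)=\det W(y),\qquad X(y,z)=\operatorname{adj}(W(y))\,z.$$
These polynomials have integer coefficients. The polynomial $\Delta$ is homogeneous of degree $r$. Each component of $X$ is homogeneous of degree $r-1$ in $y$ and linear in $z$. Since $[\mu x]=W([\mu])[x]$, all $\mu,x\in\mathcal O$ satisfy
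$$\Delta([\mu])=\mathrm{Nm}(\mu),\qquad X([\mu],[\mu x])=\mathrm{Nm}(\mu)\,[x], \tag{2}$$
where $\mathrm{Nm}$ is the norm from $K$ to $\mathbb Q$.

## 3 Two Timeouts under Partial Observation

**Theorem 1.** *There is a constant $n_0$ such that usefulness is r.e.-complete for simple instances with two timeouts, at most $n_0$ states, and $D=\mathbb R_{>0}^2$. The same holds for $D=[\underline d,\infty)^2$ with any fixed rational $\underline d>0$, and for the exact threshold problem with threshold 1.*

The proof has three steps. We first realize every exponential polynomial as a cost function, up to a shift and a positive factor. We then show how to evaluate polynomials at rounded linear forms of the delays. Finally, we choose the forms so that two delays can encode any positive integer vector of length $m$.

### 3.1 From Exponential Polynomials to fdCTMCs

**Proposition 1.** *Let $g$ be an exponential polynomial over $\mathbb Q$ of dimension $n$ in $k$ variables. One can compute a simple instance with $k$ timeouts and $2nk+3$ states, and a rational $c>0$, such that $E(\infty)=1$ and*
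$$E(\mathbf d)=1+c\,e^{-\lambda|\mathbf d|}g(\mathbf d),\qquad |E(\mathbf d)-1|\le e^{-|\mathbf d|}.$$

*Proof.* A rational change of basis gives $u=(1,0,\dots,0)$. (If $u=0$, take this row and $v=0$.) Choose $c>0$ with $|cv_i|\le1$ for all $i$, and put
$$\lambda=1+\max_{j,i}\sum_{i'}|A_j(i,i')|.$$

The set $S_{\rm fd}$ consists of the triples $(j,i,\epsilon)$ with $1\le j\le k$, $1\le i\le n$ and $\epsilon=\pm1$. Two triples are equivalent if they have the same $j$. The initial state is $(1,1,+1)$. There are three further states, *goal*, *neutral* and *slow*. The state *goal* is absorbing, and $G=\{\textit{goal}\}$.

The exp-delay transitions are as follows.

- From $(j,i,\epsilon)$, go to *goal* with probability $1/\lambda$. Go to $(j,i',\epsilon\operatorname{sgn}A_j(i,i'))$ with probability $|A_j(i,i')|/\lambda$. Otherwise go to *neutral*.
- From *neutral*, go to *goal* with probability $1/\lambda$, and otherwise stay.
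- From *slow*, go to *goal* with probability $1/(2\lambda)$, and otherwise stay.

For $j<k$, the fixed-delay transition leads from $(j,i,\epsilon)$ to $(j+1,i,\epsilon)$. From $(k,i,\epsilon)$ it leads to *slow* with probability $(1+\epsilon cv_i)/2$, and otherwise to *goal*.

Suppose first that the $k$-th timeout is redirected to *neutral*. Every reachable non-goal state then moves to *goal* at rate exactly 1, and no fixed-delay transition enters *goal*. The time to reach *goal* is therefore exponential with mean 1. The same argument gives $E(\infty)=1$.

The actual system agrees with the redirected one until the $k$-th timeout fires. This can happen only at time $|\mathbf d|$, so it has probability at most $e^{-|\mathbf d|}$. If it fires in $(k,i,\epsilon)$, the expected remaining time is $1+\epsilon cv_i$ instead of 1. This proves the inequality. It also gives
$$E(\mathbf d)=1+c\,z(|\mathbf d|)\,v,$$
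where $z_i(t)$ is the probability of being in a state $(\cdot,i,+1)$ just before time $t$, minus that of being in a state $(\cdot,i,-1)$.

We have $z(0)=u$. While the $j$-th timeout runs, $z'=z(A_j-\lambda I)$, and the first $k-1$ fixed-delay transitions leave $z$ unchanged. Hence $z(|\mathbf d|)=e^{-\lambda|\mathbf d|}u\,e^{d_1A_1}\cdots e^{d_kA_k}$. ∎

Our constructions need irrational frequencies. The next lemma converts them to rational data by taking a trace in which all other conjugates are negligible.

**Lemma 1.** *Let $f$ be an exponential polynomial of dimension $n$ over a number field $K\subset\mathbb R$. One can compute $\rho>0$ and an exponential polynomial $g$ over $\mathbb Q$, of dimension $n[K:\mathbb Q]+1$, such that $e^{-\rho|\mathbf d|}g(\mathbf d)-f(\mathbf d)$ is nonnegative on $\mathbb R_{\ge0}^k$ and tends to 0 there as $|\mathbf d|\to\infty$.*

**Definition 2.** An exponential polynomial $f$ *detects $p$ on $D$* if the following hold.

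- If $p$ has no integer zero, then $f\ge1$ on $D$.
- If $p$ has an integer zero, then $f(\mathbf d)\le-1$ at points $\mathbf d\in D$ with arbitrarily large $|\mathbf d|$.

If $f$ detects $p$ on $D$, then so does the function $g$ of Lemma 1. The timeouts of the instance given by Proposition 1 are then useful exactly when $p$ has an integer zero. It therefore suffices to construct detectors.

### 3.2 Rounding Linear Forms

Fix linear forms $\ell_1,\dots,\ell_q$ in $\mathbf d$ over $K$. Let $\mathbf n(\mathbf d)\in\mathbb Z^q$ consist of the integers nearest to $\ell_j(\mathbf d)/2\pi$, with ties broken arbitrarily. Put
$$\Pi_N(\mathbf d)=\sum_{j=1}^q\bigl(1-\cos\ell_j(\mathbf d)\bigr)^N.$$
Let $H(y,\mathbf d)=\sum_\alpha h_\alpha(\mathbf d)y^\alpha$ have degree at most $L$ in $y=(y_1,\dots,y_q)$, where the $h_\alpha$ are exponential polynomials over $K$. Write
$$\widehat H(\mathbf d)=H(2\pi\mathbf n(\mathbf d),\mathbf d).$$

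**Lemma 2.** *There is an integer $b$, depending only on $L$ and the forms, with the following property. Let $w(\mathbf d)=b(1+|\mathbf d|)^L\sum_\alpha(1+h_\alpha(\mathbf d)^2)$. For every $N\ge1$, one can compute an exponential polynomial $f$ over $K$ such that*
$$\widehat H\le f\le\widehat H+2w\,\Pi_N\qquad\text{on }\mathbb R_{\ge0}^k.$$

The weight $w$ does not depend on $N$. If $w$ grows polynomially, a large $N$ therefore suppresses any rounding error that decays like a power of $|\mathbf d|$.

### 3.3 Encoding Integer Vectors by Two Delays

Consider the polynomial $z^m-3z^{m-1}-1$. By Rouché's theorem, it has $m-1$ roots in the open unit disc. Its value at 3 is $-1$, so the remaining root $\beta$ is real and exceeds 3. The polynomial is irreducible. Indeed, a nonconstant monic integer factor not vanishing at $\beta$ would have a constant term of modulus less than 1, which cannot divide $-1$.

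Thus $\beta$ is a Pisot unit, and $\eta:=\langle\beta\rangle<1$. We take $\mathcal O=\mathbb Z[\beta]$ with basis $1,\beta,\dots,\beta^{m-1}$.

The idea is to regard an integer vector as an element $x\in\mathcal O$. The first delay encodes a high power $\mu$ of $\beta$, and the second encodes $\mu x$. All other conjugates of these two numbers are tiny, so (1) recovers their coordinates by rounding. Then (2) recovers $[x]$. Checking that $\mu$ has norm 1 guarantees that the decoded vector is integral.

**Proposition 2.** *From $p$ one can compute an exponential polynomial $f$ over $\mathbb Q(\beta)$ in two variables, of dimension bounded independently of $p$, with $f(0,0)\ge1$. It detects $p$ on $\mathbb R_{\ge0}^2$, on $\mathbb R_{>0}^2$, and on every $[\underline d,\infty)^2$ with $\underline d>0$.*

*Proof.* Use the $2m$ linear forms $\theta_jd_1$ and $\theta_jd_2$. Let $c_0$ be the integer nearest to $(2\pi)^m$, and put
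$$H(y,z)=(\Delta(y)-c_0)^2+p^*\bigl(\Delta(y),X(y,z)\bigr)^2-3.$$
This is an integer polynomial of degree at most $L=2m\kappa$. Fix $N$ with $\beta^L\eta^{2N}<1$, and let $f$ be given by Lemma 2. Neither $L$ nor $N$ depends on $p$, so the dimension of $f$ is bounded.

Both $\Delta$ and $X$ are homogeneous of total degree $m$. For $a,a'\in\mathbb Z^m$ we therefore have
$$H(2\pi a,2\pi a')=\bigl((2\pi)^m\Delta(a)-c_0\bigr)^2+(2\pi)^{L}\,p^*\bigl(\Delta(a),X(a,a')\bigr)^2-3. \tag{3}$$
If $\Delta(a)\ne1$, the first term is at least $((2\pi)^m-\frac12)^2\ge4$. In particular, $f(0,0)\ge\widehat H(0,0)\ge1$.

Suppose that $p$ has no integer zero. If $\Delta(a)=1$, then $p^*(1,X(a,a'))=p(X(a,a'))$ is a nonzero integer, so the second term of (3) is at least 4. Hence $f\ge\widehat H\ge1$ on $\mathbb R_{\ge0}^2$.

Now suppose that $p$ has an integer zero. Choose $x\in\mathcal O$ such that $[x]$ is a zero with positive entries, so that $x>0$. Put
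$$\mu_i=\beta^{2i},\qquad \mathbf d^{(i)}=(2\pi\mu_i,\;2\pi\mu_ix).$$
Both delays tend to infinity with $i$. The numbers $\langle\mu_i\rangle$ and $\langle\mu_ix\rangle$ are $O(\eta^{2i})$. By (1), the vector of linear forms at $\mathbf d^{(i)}$ is within $O(\eta^{2i})$ of $2\pi([\mu_i],[\mu_ix])$. Hence $\mathbf n(\mathbf d^{(i)})=([\mu_i],[\mu_ix])$ for large $i$.

Since $\mathrm{Nm}(\mu_i)=1$, equations (2) and (3) give $\widehat H(\mathbf d^{(i)})\le\frac14-3$ for these $i$. The coefficients of $H$ are constants, and $1-\cos\varphi\le\varphi^2/2$. Thus
$$w(\mathbf d^{(i)})\,\Pi_N(\mathbf d^{(i)})=O\bigl(\beta^{2iL}\eta^{4iN}\bigr)\longrightarrow0.$$
Therefore $f(\mathbf d^{(i)})\le-1$ for all large $i$. ∎

*Proof of Theorem 1.* Apply Proposition 2, Lemma 1 and Proposition 1 in turn. This turns $p$ into a simple instance with two timeouts, boundedly many states, and $E(\infty)=1$. Some $\mathbf d\in D$ satisfies $E(\mathbf d)<1$ if and only if $p$ has an integer zero. Recursive enumerability follows from Lemma 5 in Section 5. ∎

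### 3.4 Consequences

**Corollary 1.** *For simple instances with two timeouts and $D=\mathbb R_{>0}^2$, it is undecidable (a) whether the delays $(1,1)$ are optimal, and (b) whether optimal delays exist.*

*Proof.* Let $g$ be the rational detector used for Theorem 1.

(a) Apply Proposition 1 to $\bigl((d_1-1)^2+(d_2-1)^2\bigr)g$. Then $E(1,1)=1$, and this value is optimal exactly when $p$ has no integer zero.

(b) Apply Proposition 1 to $d_1d_2\,g$. The function $E-1$ extends continuously to the closed quadrant, vanishes on the axes, and tends to 0 at infinity. If $p$ has an integer zero, then $E-1$ takes a negative value, so it attains its minimum in the open quadrant. Otherwise $E>1$ on $D$ and $\inf E=1$, so no delays are optimal. ∎

**Corollary 2.** *For commuting rational matrices $A_1,A_2$ and rational vectors $u,v$, it is undecidable whether $u\,e^{sA_1+tA_2}v$ has a zero with $s,t\ge0$. It is also undecidable whether this function is nonnegative for all $s,t\ge0$. Both statements hold in some fixed dimension.*

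*Proof.* The same $g$ detects $p$ on $\mathbb R_{\ge0}^2$, and $g(0,0)\ge1$. If it takes a negative value, it also has a zero, by continuity. ∎

## 4 One Unbounded Timeout

The algorithm of [6] for partial observation assumes bounds on every delay. For exact questions, omitting a single upper bound already causes undecidability.

**Theorem 2.** *There are constants $k$ and $n_1$ such that usefulness is r.e.-complete for simple instances with $k$ timeouts, at most $n_1$ states, and $D=[1,\infty)\times[1,3]^{k-1}$.*

Only one large number is now available, so we cannot store the unit $\mu$ separately. On the other hand, the bounded delays can cancel any bounded rounding error exactly. We use this to encode *rational* vectors, and then test their entries for integrality.

### 4.1 Encoding Rational Vectors by One Delay

**Lemma 3.** *For every $h\ge1$ there are real algebraic numbers $\theta_1,\dots,\theta_q$, an integer $M\ge1$, and homogeneous polynomials $\Phi_0,\dots,\Phi_h\in\mathbb Z[y_1,\dots,y_q]$ of a common positive degree, with the following property. For every $z\in\mathbb Q^h$ there are arbitrarily large reals $\xi$, each with a vector $\mathbf n\in\mathbb Z^q$, such that for all $j\le q$ and $1\le i\le h$,*
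$$|\theta_j\xi-n_j|\le M,\qquad\Phi_0(\mathbf n)\ne0,\qquad\Phi_i(\mathbf n)=z_i\,\Phi_0(\mathbf n).$$

*Proof.* We first construct a Salem number. Let $r=h+2$. Let $T$ be the monic integer polynomial of degree $r-1$ with $T(2\cos\varphi)=2\cos((r-1)\varphi)$, and put $\Gamma(s)=(s-3)T(s)-1$.

At the $r$ points $2\cos(j\pi/(r-1))$, $0\le j<r$, the product $(s-3)T(s)$ alternates in sign and has modulus at least 2. So $\Gamma$ has $r-1$ roots in $(-2,2)$. Since $\Gamma(3)=-1$, its remaining root $\gamma$ exceeds 3. A nonconstant monic integer factor not vanishing at $\gamma$ would have a value greater than 1 at 3, which cannot divide $-1$. Hence $\Gamma$ is irreducible.

Let $\tau>1$ satisfy $\tau+\tau^{-1}=\gamma$. The number $\gamma^2-4$ has a negative conjugate, so it is not a square in the totally real field $\mathbb Q(\gamma)$. Thus $\mathbb Q(\tau)$ is quadratic over $\mathbb Q(\gamma)$, with an automorphism $\xi\mapsto\bar\xi$ that sends $\tau$ to $\tau^{-1}$. Every embedding other than this one and the identity sends $\gamma$ into $(-2,2)$, and therefore sends $\tau$ to the unit circle.

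Take the order $\mathcal O=\mathbb Z[\gamma]\oplus\tau\mathbb Z[\gamma]$, of rank $q=2r$. Fix a basis, let $\theta_1,\dots,\theta_q$ be the dual basis, and take $M\ge c_{\mathcal O}$.

For $\xi\in\mathcal O$, both $\xi+\bar\xi$ and $-\xi\bar\xi$ lie in $\mathbb Z[\gamma]$. Their coordinate vectors in the basis $1,\gamma,\dots,\gamma^{r-1}$ are $U([\xi])$ and $V([\xi])$, where $U$ consists of integer linear forms and $V$ of integer quadratic forms. Let $X$ be the polynomial map of (2) for the order $\mathbb Z[\gamma]$. Define $\Phi_0,\dots,\Phi_h$ as the last $h+1$ components of $X(U(y),V(y))$. They are homogeneous of degree $r+1$.

Given $z\in\mathbb Q^h$, let $b\ge1$ be a common denominator of its entries. Put
$$x=b_0+b\gamma+\sum_{i=1}^h bz_i\gamma^{i+1},$$
with the integer $b_0$ chosen so that $0<x\le1$. For an integer $\nu\ge1$, let
$$\xi=x(\tau^\nu-1),\qquad\mathbf n=[\xi].$$
Then $\xi\to\infty$ as $\nu\to\infty$, and $|\bar\xi|=x(1-\tau^{-\nu})\le1$.

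By Dirichlet's simultaneous approximation theorem, infinitely many $\nu$ satisfy $|\sigma(x)|\,|\sigma(\tau)^\nu-1|\le1$ for all the remaining embeddings $\sigma$. For these $\nu$ we have $\langle\xi\rangle\le1$, and (1) gives $|\theta_j\xi-n_j|\le M$.

Finally, $\mu:=\xi+\bar\xi=x(\tau^\nu+\tau^{-\nu}-2)$ is nonzero, and $-\xi\bar\xi=\mu x$. By (2), applied in $\mathbb Z[\gamma]$,
$$\bigl(\Phi_0(\mathbf n),\dots,\Phi_h(\mathbf n)\bigr)=\mathrm{Nm}(\mu)\,b\cdot(1,z_1,\dots,z_h).\qquad∎$$

### 4.2 Testing Integrality with Bounded Delays

A positive rational $x$ is an integer exactly when $(1+1/x)^x$ is rational. This classical fact underlies the description of the rational solutions of $x^y=y^x$; compare [18]. It suits bounded delays because $\psi=\log(1+1/x)$ and $\chi=x\psi$ lie in $(0,1)$ for all $x\ge1$.

We need a version that tolerates small errors. Define
$$\mathrm{Err}(a_0,a_1,a_2;\psi,\chi)=(a_1e^\psi-a_1-a_0)^2+(a_0e^\chi-a_2)^2+(a_0\chi-a_1\psi)^2.$$

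**Lemma 4.** *For all $b,L\ge1$ there is a positive integer $J$ with the following property. Let $t\ge1$ and $\psi,\chi\in[-2,2]$. Let $a_0\ne0$, $a_1$ and $a_2$ be integers of modulus at most $bt^L$. If $Je^{2t}\,\mathrm{Err}(a_0,a_1,a_2;\psi,\chi)<1$, then $a_1/a_0$ is an integer.*

*Proof of Theorem 2.* Apply Lemma 3 with $h=2m$. We use $k=q+2m+2$ timeouts. The first has the unbounded delay $t$, and the second is a reference. Subtracting the reference delay from each of the remaining delays gives linear forms
$$\varphi_1,\dots,\varphi_q,\qquad\psi_1,\dots,\psi_m,\qquad\chi_1,\dots,\chi_m.$$
On $D$ these lie in $[-2,2]$. When the reference delay is 2, they independently take all values in $[-1,1]$.

We round the forms $\ell_j=\theta_jt-7M\varphi_j$. On $D$ we have $\mathbf n(\mathbf d)=O(t)$, so the integers $\Phi_i(\mathbf n(\mathbf d))$ are bounded in modulus by a fixed polynomial in $t$. Take the corresponding $J$ from Lemma 4. Writing $\Phi_i$ for $\Phi_i(y)$, put
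$$H(y,\mathbf d)=1+\Phi_0^2\Bigl(p^*(\Phi_0,\dots,\Phi_m)^2+Je^{2t}\sum_{i=1}^m\mathrm{Err}(\Phi_0,\Phi_i,\Phi_{m+i};\psi_i,\chi_i)-1\Bigr).$$
Let $f$ be given by Lemma 2 with $N=1$. Its field does not depend on $p$, and its dimension is bounded. We show that it detects $p$ on $D$.

Suppose that $f(\mathbf d)<1$ for some $\mathbf d\in D$, and let $\mathbf n=\mathbf n(\mathbf d)$. Then $\widehat H(\mathbf d)<1$. Hence $\Phi_0(\mathbf n)\ne0$, and each nonnegative summand in the bracket is less than 1 at $y=2\pi\mathbf n$. These summands are homogeneous in $y$, so they are also less than 1 at $y=\mathbf n$.

It follows that the integer $p^*(\Phi_0(\mathbf n),\dots,\Phi_m(\mathbf n))$ is zero. By Lemma 4, the ratios $\Phi_i(\mathbf n)/\Phi_0(\mathbf n)$ for $1\le i\le m$ are integers. They form a zero of $p$.

Conversely, let $x$ be a zero of $p$ in positive integers. Apply Lemma 3 to the vector given by $z_i=x_i$ and $z_{m+i}=(1+1/x_i)^{x_i}$. For each resulting pair $(\xi,\mathbf n)$ with $\xi\ge1$, choose $\mathbf d\in D$ so that
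$$t=2\pi\xi,\qquad\varphi_j=\frac{2\pi(\theta_j\xi-n_j)}{7M},\qquad\psi_i=\log(1+1/x_i),\qquad\chi_i=x_i\psi_i.$$
Then $\ell_j(\mathbf d)=2\pi n_j$ exactly, so $\Pi_1(\mathbf d)=0$. The term with $p^*$ and all the terms $\mathrm{Err}$ vanish. Therefore
$$f(\mathbf d)=1-\Phi_0(2\pi\mathbf n)^2\le1-(2\pi)^2<-1,$$
and $t$ can be arbitrarily large.

Lemma 1 and Proposition 1 complete the reduction. Recursive enumerability again follows from Lemma 5. ∎

## 5 A Single Timeout and Bounded Delays

**Theorem 3.**

1. *For one timeout and $D=\mathbb R_{>0}$, usefulness and the exact threshold problem are both many-one equivalent to the following problem: given rational $u,A,v$, is $u\,e^{tA}v<0$ for some $t>0$?*
2. *Suppose that $D$ is a product of compact intervals with positive rational endpoints. Then both problems reduce to the existential theory of the real field with $\exp$, $\sin$ and $\cos$ restricted to bounded intervals.*

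By a result attributed to Macintyre and Wilkie, the theory in item 2 is decidable if Schanuel's conjecture holds over $\mathbb C$. See [13, Theorem 8], where it is also noted that no complete proof had been published. None of our theorems relies on that result.

Both parts follow from a partial converse of Proposition 1.

**Lemma 5.** *For any instance, either $E(\mathbf d)=\infty$ for all $\mathbf d$, or $E=g_1/g_0$ for exponential polynomials $g_0,g_1$ over $\mathbb Q$ with $g_0>0$ on $\mathbb R_{>0}^k$. One can decide which case holds and, in the second case, compute $g_0$ and $g_1$.*

In the finite case, $E(\mathbf d)<x$ is equivalent to $(g_1-xg_0)(\mathbf d)<0$. On each of our domains, a satisfiable strict inequality of this kind has a rational solution, which can be verified numerically. The exact threshold problem is therefore recursively enumerable.

Usefulness is the case $x=E(\infty)$ when this value is finite. When it is infinite, usefulness means that $E$ is finite, which Lemma 5 decides.

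*Proof of Theorem 3.* For item 1, the preceding remarks reduce usefulness to the exact threshold problem, and the latter to negativity of $g_1-xg_0$. Proposition 1 with $k=1$ reduces negativity to usefulness.

For item 2, use Jordan forms to write $g_1-xg_0$ as a polynomial in the delays and in functions $e^{ad_j}$, $\cos(a'd_j)$ and $\sin(a'd_j)$. The coefficients and the numbers $a,a'$ are real algebraic, and all arguments are bounded on $D$. ∎

## 6 Conclusions

Under partial observation, no algorithm can tell whether two timeouts with unbounded delays improve the expected running time of a system. With constantly many timeouts, one unbounded delay is enough. The results concern exact comparison only. In our instances the gain from delays $\mathbf d$ is at most $e^{-|\mathbf d|}$, so they give no obstacle to approximating the optimal cost.

Two cases remain open. Lowering the number of timeouts in Theorem 1 to one would prove the continuous nonnegativity problem undecidable. We also do not know whether usefulness is decidable under full observation. It is at least as hard as that same problem, because for $k=1$ the instance of Proposition 1 sets its timer only in the initial state.

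## A Proofs for Section 3

### A.1 Proof of Lemma 1

For an embedding $\sigma:K\to\mathbb C$, obtain $f^\sigma$ by applying $\sigma$ to the entries of $u$, $v$ and the $A_j$. From bounds on their norms, compute positive integers $B,R$ such that
$$\sum_{\sigma\ne\mathrm{id}}|f^\sigma(\mathbf d)|\le Be^{R|\mathbf d|}\qquad\text{on }\mathbb R_{\ge0}^k.$$

Since $K$ is dense in $K\otimes_{\mathbb Q}\mathbb R$, some $\rho\in K$ satisfies $\rho>R+2$ and $|\sigma(\rho)|<1$ for all $\sigma\ne\mathrm{id}$. It can be found by enumeration. Put
$$g(\mathbf d)=\sum_\sigma e^{\sigma(\rho)|\mathbf d|}f^\sigma(\mathbf d)+Be^{(R+1)|\mathbf d|}.$$

Regard $K^n$ as a $\mathbb Q$-vector space. The commuting $\mathbb Q$-linear maps $A_j+\rho I$, the vector $v$ and the functional $z\mapsto\operatorname{Tr}(uz)$ define an exponential polynomial over $\mathbb Q$ of dimension $n[K:\mathbb Q]$. Its partial derivatives at 0 are
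$$\operatorname{Tr}\bigl(u\,(A_1+\rho I)^{i_1}\cdots(A_k+\rho I)^{i_k}\,v\bigr).$$
The sum over $\sigma$ has the same derivatives, so the two entire functions coincide. Thus $g$ has the required form, and in particular it is real.

Finally, on $\mathbb R_{\ge0}^k$,
$$0\le g(\mathbf d)-e^{\rho|\mathbf d|}f(\mathbf d)\le2Be^{(R+1)|\mathbf d|}.$$
Dividing by $e^{\rho|\mathbf d|}$ proves the lemma. ∎

### A.2 Proof of Lemma 2

The function $(1-\cos\psi)^N$ is a rational combination of $1,\cos\psi,\dots,\cos N\psi$. Its mean $c_N$ over a period is rational, and $c_N\ge1$ by Jensen's inequality. Define
$$\mathrm{rd}_N(\varphi)=\frac1{c_N}\int_0^\varphi(1-\cos\psi)^N\,d\psi.$$
Then $\mathrm{rd}_N(\varphi)-\varphi$ is a rational combination of $\sin\varphi,\dots,\sin N\varphi$. Hence each $\mathrm{rd}_N(\ell_j)$ is an exponential polynomial over $K$. Moreover, $\mathrm{rd}_N$ is increasing and fixes every integer multiple of $\pi$.

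Let $n$ be an integer with $|\varphi-2\pi n|\le\pi$. Between $2\pi n$ and $\varphi$, the integrand is at most its value at $\varphi$. Therefore
$$|\mathrm{rd}_N(\varphi)-2\pi n|\le\pi\min\{1,(1-\cos\varphi)^N\}.$$

Put $y=(\mathrm{rd}_N(\ell_j(\mathbf d)))_j$ and $y'=2\pi\mathbf n(\mathbf d)$. Then $\|y-y'\|_\infty\le\pi\,\Pi_N(\mathbf d)$. Both vectors have maximum norm at most $b_1(1+|\mathbf d|)$, for an integer $b_1\ge1$ that depends only on the forms. Every monomial of degree at most $L$ thus satisfies
$$|y^\alpha-y'^\alpha|\le4Lb_1^L(1+|\mathbf d|)^L\,\Pi_N(\mathbf d).$$

Take $b=4Lb_1^L$. Since $|h_\alpha|\le1+h_\alpha^2$, we obtain $|H(y,\mathbf d)-\widehat H(\mathbf d)|\le w\Pi_N$. The exponential polynomial $f=H(y,\mathbf d)+w\Pi_N$ satisfies both required bounds. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4

We use the following special case of the theorem of Baker and Wüstholz [4].

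> There is an absolute constant $c_B$ with the following property. Let $Y\ge3$. Let $\alpha_1,\alpha_2$ be positive rationals whose numerators and denominators are at most $Y$, and let $b_1,b_2$ be integers of modulus at most $Y$. Then $b_1\log\alpha_1+b_2\log\alpha_2$ is either zero or of modulus greater than $\exp(-c_B\log^3Y)$.

Put $Y=3bt^L$ and $\delta=e^{-t}/\sqrt J$. The function $Ye^{-t}\exp(c_B\log^3Y)$ is bounded for $t\ge1$. We can therefore choose $J$ so that, for all $t\ge1$,
$$\delta\le e^{-3}\qquad\text{and}\qquad3e^3Y\delta\le\exp(-c_B\log^3Y).$$

By hypothesis, each of the three expressions squared in $\mathrm{Err}$ has modulus less than $\delta$. The first shows that $a_1\ne0$, because $|a_0|\ge1$. The rationals
$$\alpha_1=\frac{a_1+a_0}{a_1},\qquad\alpha_2=\frac{a_2}{a_0}$$
are within $\delta$ of $e^\psi$ and $e^\chi$, respectively. Both exceed $e^{-2}-e^{-3}>e^{-3}$, so their logarithms are within $e^3\delta$ of $\psi$ and $\chi$. The third expression now gives
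$$|a_0\log\alpha_2-a_1\log\alpha_1|\le\delta+2Ye^3\delta\le3e^3Y\delta.$$
By the choice of $J$, this linear form in logarithms is zero.

Write $a_1/a_0=a/s$ in lowest terms, with $s\ge1$. Then $\alpha_2^s=\alpha_1^a$. Choose integers $i,j$ with $ia+js=1$. Then $\alpha_1=(\alpha_2^i\alpha_1^j)^s$ is the $s$-th power of a positive rational.

Since $\alpha_1=(a+s)/a$ is positive, the coprime positive integers $|a+s|$ and $|a|$ differ by $s$. Both are $s$-th powers. Distinct $s$-th powers of positive integers differ by at least $2^s-1$, which exceeds $s$ when $s\ge2$. Hence $s=1$. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5

We follow the reduction to discrete time in [6, Section 3.1]. We may assume $s_{in}\notin G$, by starting from a non-goal copy of $s_{in}$ if necessary. Put $U=S_{\rm fd}\setminus G$. Call a transition a *regeneration* unless it is an exp-delay transition within $U$. After a regeneration, the goal has been reached, or the timer is off, or it is freshly set.

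For $s\notin G$, start in $s$, with the timer freshly set if $s\in U$. Let $T(s,s')$ be the probability that the next regeneration enters $s'$. Let $\mathit{cost}(s)$ be the expected cost up to and including that transition. For $s\notin U$, these quantities are rational constants.

Let $Q$ be the restriction of $\lambda(\mathrm P-I)$ to $U$, and let $s\in U$ belong to class $j$. Row $s$ of $e^{d_jQ}$ gives the probabilities that the timer expires in the individual states of $U$. Row $s$ of $\int_0^{d_j}e^{tQ}dt$ gives the expected times spent in them before the regeneration. Hence $T(s,s')$ and $\mathit{cost}(s)$ are nonnegative rational combinations of the entries of these two rows. Both matrices are blocks of
$$\exp\left(d_j\begin{pmatrix}Q&I\\0&0\end{pmatrix}\right),$$
so their entries are exponential polynomials over $\mathbb Q$.

Which entries are positive depends only on the transition graph, and not on $\mathbf d$. We can thus compute the set $V$ of non-goal states that are reachable from $s_{in}$ under $T$ without passing through $G$. If some state of $V$ cannot reach $G$ under $T$, then $E(\mathbf d)=\infty$ for every $\mathbf d$.

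Otherwise, the restriction $T_V$ of $T$ to $V$ is transient for every $\mathbf d$, and the vector of expected costs is $(I-T_V)^{-1}\mathit{cost}$. Cramer's rule expresses $E$ as a quotient of exponential polynomials over $\mathbb Q$, with the nowhere vanishing denominator $\det(I-T_V)$. Multiplying the numerator and the denominator by this determinant makes the denominator positive. ∎
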